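# A Short Convergence Proof for the Asymmetric Proximal Decomposition Method, with a Correction to Its Contraction Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric proximal decomposition method (AsPDM) of Fu, Wang, Wang, and Zhai treats separable variational inequalities with linearly coupling constraints. We give a short proof of its convergence theorem for monotone Lipschitz problems that have a primal-dual solution. Evaluating one quadratic function at two points handles both updates of the method together, and no lower bound on the step size is needed. The vanishing of the residual and finite termination follow for all admissible parameters. The published contraction constant follows under the error estimate used in the original proof, and also when the dual parameter takes its largest admissible value. That error estimate is not implied by the printed inexact criterion. An explicit quadratic program shows that the published constant can fail, and we prove a corrected constant that always holds.

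## 1. Introduction

Consider the separable convex program

$$
\min\Big\{\sum_{i=1}^N\theta_i(x_i)\ \Big|\ \sum_{i=1}^N A_ix_i\ge b\ \ (\text{or }=b),\quad x_i\in\mathcal X_i\Big\}. \tag{1.1}
$$

For differentiable $\theta_i$, its optimality conditions form a monotone variational inequality (VI) in $w=(x,\lambda)$, with an operator $Q$ on a closed convex set $\mathcal W$. The AsPDM of Fu et al. [1] computes a predictor $\tilde w^k$ block by block, forms a direction $d^k$, and takes one of the two updates

$$
w^{k+1}=w^k-\alpha_kd^k\qquad\text{or}\qquad w^{k+1}=P_{\mathcal W}[w^k-\alpha_kQ(\tilde w^k)]. \tag{1.2}
$$

In the notation recalled in Section 2, their main result [1, Theorem 3.5] asserts that, for monotone Lipschitz data and every solution $w^*$,

$$
\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\frac{\gamma(2-\gamma)(1-\nu)^2}{(\|GD^{-1/2}\|+1)^2}\|w^k-\tilde w^k\|_D^2. \tag{1.3}
$$

It also asserts that $\|w^k-\tilde w^k\|\to0$, so that the stopping test is met after finitely many iterations.

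Updates of this kind come from the projection and contraction methods of He [2], Sun [3], and Solodov and Tseng [4]. The pairing of two directions was studied in general by He, Liao, and Wang [5] and by Cai, Gu, and He [6]. The first update is a relaxed projection onto a separating hyperplane. Such steps have a short analysis; see Latafat and Patrinos [7], Giselsson [8], and, for unconstrained problems, Yoon et al. [9]. However, the hyperplane argument does not cover the second update, which is the one preferred in the experiments of [1]. That update is usually treated by a longer rearrangement of cross terms, as in [1, (3.16)] and [10, Lemma 3.3], together with a lower bound on the step size. The proof in [1] thus passes through four lemmas: one for each direction, one with a separate computation for each update, and one for the step size.

We observe that either update minimizes a quadratic function $F$ over a convex set, so that

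$$
\|w^{k+1}-w^*\|^2\le F(w^*)-F(w^{k+1}).
$$

Monotonicity bounds the first value from above, and an unconstrained minimization bounds the second from below. This one comparison replaces the four lemmas.

The ingredients are known. The displayed inequality is the three-point property of proximal steps [11], used for extragradient methods in [12] and [13, Proposition 3.1]. Comparison with a lower model is familiar from convex minimization [14], and our unconstrained minimization plays the role of the completed square in [1, 6, 10]. For the first update, [7] also estimates the decrease without first bounding the step size. The simplification lies in arranging these ideas so that one computation serves both updates.

One assertion of [1] needs a correction: **with the inexact criterion as printed, (1.3) is false for some admissible parameters.** Its proof uses the estimate $\|\xi^k\|\le\|w^k-\tilde w^k\|_D$ for the error $\xi^k$ of the predictor [1, (3.21)]. The criterion gives this estimate only up to a factor $\kappa=\max_i\sqrt{\beta_i}$. We therefore carry $\kappa$ through the proof, and the case $\kappa=1$ is exactly (1.3). The other two assertions are proved without any added hypothesis.

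Section 2 describes the method, and Section 3.1 contains the proof. The remaining results concern only the constant. Section 3.2 proves (1.3) for arbitrary $\beta_i$ when $\mu$ takes its largest admissible value, and Section 4 gives a counterexample with a smaller $\mu$.

## 2. The Asymmetric Proximal Decomposition Method

### 2.1. Structured VI

Let $\mathcal X_i\subset\mathbb R^{n_i}$ be nonempty, closed, and convex, and let $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. Let $\Lambda$ be $\mathbb R^m_+$ or $\mathbb R^m$, and put

$$
\mathcal W=\mathcal X_1\times\dots\times\mathcal X_N\times\Lambda\subset\mathbb R^n,\qquad
Q(w)=\begin{pmatrix}f_1(x_1)-A_1^T\lambda\\ \vdots\\ f_N(x_N)-A_N^T\lambda\\ \sum_iA_ix_i-b\end{pmatrix}.
$$

Problem (1.1) corresponds to $f_i=\nabla\theta_i$, but the $f_i$ need not be gradients. The solution set $\mathcal W^*$ consists of the points $w^*\in\mathcal W$ such that

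$$
(v-w^*)^TQ(w^*)\ge0,\qquad\forall v\in\mathcal W. \tag{2.1}
$$

We work in the setting of [1].

**Assumption A.** Each $f_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$ is monotone and $L_i$-Lipschitz, and $\mathcal W^*\ne\emptyset$.

The coupling terms of $Q$ are skew-symmetric, so $Q$ is monotone.

### 2.2. Preliminaries

We use one elementary fact. If $C$ is nonempty, closed, and convex and $c=P_C[a]$, then every $v\in C$ satisfies

$$
(v-c)^T(c-a)\ge0,\qquad\text{equivalently,}\qquad \|v-c\|^2\le\|v-a\|^2-\|c-a\|^2. \tag{2.2}
$$

Indeed, $\|c+t(v-c)-a\|^2$ is minimized over $t\in[0,1]$ at $t=0$, so its derivative there is nonnegative.

### 2.3. Presentation of the Exact and Inexact AsPDM

Fix $\nu\in(0,1)$, $\gamma\in(0,2)$, and $\eta>0$. For positive parameters $\beta_i$ and $\mu$, set

$$
G=\begin{pmatrix}\beta_1I&&&A_1^T\\&\ddots&&\vdots\\&&\beta_NI&A_N^T\\&&&\mu I\end{pmatrix},\qquad
D=\operatorname{diag}\Big(\frac{\beta_1}2I,\dots,\frac{\beta_N}2I,\eta I\Big),
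$$

and write $\|v\|_D^2=v^TDv$. These parameters and matrices may change with $k$. Within one iteration we omit $k$, write $w^+$ for $w^{k+1}$, and put

$$
u=w-\tilde w=(p_1,\dots,p_N,q),\qquad p_i=x_i-\tilde x_i,\qquad q=\lambda-\tilde\lambda.
$$

**Phase I.** For each $i$, find $\tilde x_i\in\mathcal X_i$ with

$$
(v_i-\tilde x_i)^T\big\{f_i(\tilde x_i)-\beta_ip_i-A_i^T\lambda+\xi_i\big\}\ge0,\qquad\forall v_i\in\mathcal X_i. \tag{2.3}
$$

The exact version has $\xi_i=0$. The inexact version has $\xi_i=f_i(x_i)-f_i(\tilde x_i)$, which means that $\tilde x_i=P_{\mathcal X_i}[x_i-\beta_i^{-1}(f_i(x_i)-A_i^T\lambda)]$. The parameter $\beta_i$ starts from its previous value, or from a fixed $\beta_i^0>0$, and is multiplied by $1.8$ until

$$
p_i^T\xi_i\le\frac{\nu\beta_i}2\|p_i\|^2,\qquad \|\xi_i\|\le\frac{\beta_i}{\sqrt2}\|p_i\|. \tag{2.4}
$$

**Phase II.** Compute

$$
\tilde\lambda=P_\Lambda\Big[\lambda-\mu^{-1}\Big(\sum_iA_i\tilde x_i-b\Big)\Big], \tag{2.5}
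$$

where $\mu$ is chosen so that

$$
u^TGu\ge\|u\|_D^2,\qquad 0<\mu\le\bar\mu:=\eta+\sum_i\frac{\|A_iA_i^T\|}{2\beta_i}. \tag{2.6}
$$

With $\xi=(\xi_1,\dots,\xi_N,0)$ and $d=Gu-\xi$, the two updates (1.2) are

$$
w^+=P_C[w-\alpha g],\qquad \alpha=\gamma\frac{u^Td}{\|d\|^2},\qquad (C,g)=(\mathbb R^n,d)\ \text{ or }\ (\mathcal W,Q(\tilde w)). \tag{2.7}
$$

The stopping test is $\|u\|_\infty<\epsilon$.

**Remark 2.1.** The first $N$ blocks of $Q(\tilde w)-d$ are the vectors in braces in (2.3). Its last block is $\sum_iA_i\tilde x_i-b-\mu q$. Hence (2.3), together with (2.2) applied to (2.5), gives

$$
(v-\tilde w)^TQ(\tilde w)\ge(v-\tilde w)^Td,\qquad\forall v\in\mathcal W. \tag{2.8}
$$

If $u=0$, then $d=0$ and $w\in\mathcal W^*$, and we regard the sequences as constant from then on. Below we assume $u\ne0$.

**Remark 2.2.** The parameter choices can always be made. Both tests (2.4) hold once $\beta_i\ge2L_i/\nu$. For $\mu=\bar\mu$, expanding the squares and using $\|A_i^Tq\|^2\le\|A_iA_i^T\|\|q\|^2$ gives, as in [1],

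$$
u^TGu-\|u\|_D^2\ge\sum_i\frac{\|\beta_ip_i+A_i^Tq\|^2}{2\beta_i}\ge0. \tag{2.9}
$$

Moreover, $\beta_i^0\le\beta_i\le\max\{\beta_i^0,3.6L_i/\nu\}$ at every iteration. Since $\mu\le\bar\mu$, the matrices $G$ and $D^{-1}$ are bounded uniformly in $k$.

## 3. Convergence of AsPDM

Throughout this section Assumption A holds, and either version of the method may be used with either update.

### 3.1. The New Iterate and the Convergence Theorem

The first test in (2.4) gives $u^T\xi\le\nu\|u\|_D^2$. By (2.6), therefore,

$$
u^Td\ge(1-\nu)\,u^TGu\ge(1-\nu)\|u\|_D^2>0. \tag{3.1}
$$

In particular, $\alpha$ is well defined and positive.

**Lemma 3.1.** *For every $w^*\in\mathcal W^*$,*

$$
\|w^+-w^*\|^2\le\|w-w^*\|^2-\gamma(2-\gamma)\frac{(u^Td)^2}{\|d\|^2}. \tag{3.2}
$$

*Proof.* The function

$$
F(v)=\|v-w\|^2+2\alpha(v-\tilde w)^Tg
$$

differs from $\|v-(w-\alpha g)\|^2$ by a constant. Thus (2.2) gives $\|w^+-w^*\|^2\le F(w^*)-F(w^+)$.

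By (2.8), monotonicity, and (2.1),

$$
(w^*-\tilde w)^Td\le(w^*-\tilde w)^TQ(\tilde w)\le(w^*-\tilde w)^TQ(w^*)\le0,
$$

so $F(w^*)\le\|w-w^*\|^2$.

On $C$ we have $(v-\tilde w)^Tg\ge(v-\tilde w)^Td$, since this is either an identity or (2.8). Hence

$$
F(w^+)\ge\min_{v\in\mathbb R^n}\big\{\|v-w\|^2+2\alpha(v-\tilde w)^Td\big\}
=2\alpha u^Td-\alpha^2\|d\|^2=\gamma(2-\gamma)\frac{(u^Td)^2}{\|d\|^2},
$$

the minimum being attained at $v=w-\alpha d$. ∎

**Theorem 3.2.** *Under Assumption A, let $\{w^k\}$ be generated by AsPDM. At iteration $k$, let $\kappa\ge0$ be any number with*

$$
\|\xi^k\|\le\kappa\|w^k-\tilde w^k\|_D; \tag{3.3}
$$

*the value $\kappa=\max_i\sqrt{\beta_i}$ always qualifies. Then, for every $w^*\in\mathcal W^*$,*

$$
\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\frac{\gamma(2-\gamma)(1-\nu)^2}{(\|GD^{-1/2}\|+\kappa)^2}\|w^k-\tilde w^k\|_D^2. \tag{3.4}
$$

*Moreover, $\|w^k-\tilde w^k\|\to0$, and for every $\epsilon>0$ the stopping test is met after finitely many iterations.*

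*Proof.* To obtain (3.4), insert (3.1) and

$$
\|d\|\le\|Gu\|+\|\xi\|\le(\|GD^{-1/2}\|+\kappa)\|u\|_D
$$

into (3.2).

The second test in (2.4) gives $\|\xi\|^2\le\sum_i\beta_i^2\|p_i\|^2/2\le(\max_i\beta_i)\|u\|_D^2$, so $\kappa=\max_i\sqrt{\beta_i}$ qualifies. With this choice, $\kappa$, $G$, and $D^{-1}$ are uniformly bounded by Remark 2.2. The decrease in (3.4) is therefore at least $c\|w^k-\tilde w^k\|^2$, with $c>0$ independent of $k$. Summation yields

$$
c\sum_{k\ge0}\|w^k-\tilde w^k\|^2\le\|w^0-w^*\|^2,
$$

which proves the remaining assertions. ∎

### 3.2. The Contraction Constant

**Remark 3.3.** With $\kappa=1$, condition (3.3) is the estimate [1, (3.21)], and (3.4) is the published inequality (1.3). This value qualifies for the exact method, and for the inexact method whenever all $\beta_i\le1$.

It also qualifies for arbitrary $\beta_i$ if the factor $\beta_i/\sqrt2$ in (2.4) is replaced by $\sqrt{\beta_i/2}$, which is how the criterion is used in [1, (3.21)]. The tests then hold once $\beta_i\ge\max\{2L_i/\nu,2L_i^2\}$, so the parameters stay bounded. Under that reading, the proof above with $\kappa=1$ gives all of [1, Theorem 3.5] as stated.

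Under the printed criterion, the loss is at most an absolute factor. The diagonal entries of $GD^{-1/2}$ are $\sqrt{2\beta_i}$ and $\mu/\sqrt\eta$, so $M:=\|GD^{-1/2}\|$ satisfies

$$
M^2\ge2\beta_i,\qquad M^2\ge\mu^2/\eta. \tag{3.5}
$$

Hence $(M+\max_i\sqrt{\beta_i})^2<3M^2$, and (1.3) always holds with its constant divided by $3$.

For the choice $\mu=\bar\mu$, the printed criterion causes no loss.

**Proposition 3.4.** *Under Assumption A, at any iteration with $\mu=\bar\mu$, inequality (3.4) holds with $\kappa$ replaced by $0$. In particular, (1.3) holds at that iteration.*

*Proof.* Put $r_i=\beta_ip_i+A_i^Tq$, so that $d=(r_1-\xi_1,\dots,r_N-\xi_N,\mu q)$. Using (3.5), (2.4), and (2.9) in turn, we obtain

$$
\begin{aligned}
\frac{\|d\|^2}{M^2}&\le\sum_i\frac{\|r_i\|^2+\|\xi_i\|^2}{\beta_i}+\eta\|q\|^2
\le\sum_i\frac{\|r_i\|^2}{\beta_i}+\|u\|_D^2\\
&\le2u^TGu-\|u\|_D^2\le\frac{(u^TGu)^2}{\|u\|_D^2}.
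\end{aligned}
$$

The first inequality of (3.1) now gives $u^Td/\|d\|\ge(1-\nu)\|u\|_D/M$. Insert this into (3.2). ∎

## 4. A Numerical Example

We show that (1.3) can fail under the printed criterion when some $\beta_i>1$ and $\mu<\bar\mu$. All equalities below are exact. With blocks $x_1=(y_1,y_2)\in\mathbb R^2$ and $x_2=z\in\mathbb R$, consider

$$
\min\big\{500(y_1+14y_2)^2\ \big|\ 19y_1-14y_2=0,\ \ 100z=0\big\}. \tag{4.1}
$$

Here $\mathcal W=\mathbb R^5$, and $w^*=0$ is a solution. Run the inexact method with

$$
\beta_1=20000,\quad\beta_2=2,\quad\mu=\eta=1,\quad\nu=0.1,\quad w^0=(1,\,0,\,-9.9,\,-1000,\,0.2),
$$

and any $\gamma\in(0,2)$. The first iteration gives

$$
\begin{aligned}
\tilde w^0&=(0,\,0,\,0.1,\,-1000,\,-9.8),& u&=(1,\,0,\,-10,\,0,\,10),\\
\xi&=(1000,\,14000,\,0,\,0,\,0),& d=Q(\tilde w^0)&=(19000,\,-14000,\,980,\,0,\,10).
\end{aligned}
$$

The parameters are accepted. Indeed, $\xi_2=0$, $\mu\le\bar\mu$, and

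$$
p_1^T\xi_1=1000=\frac{\nu\beta_1}2\|p_1\|^2,\qquad
\|\xi_1\|^2=1.97\cdot10^8<2\cdot10^8=\frac{\beta_1^2}2\|p_1\|^2,
$$

while $u^TGu=10300>10200=\|u\|_D^2$.

The two updates coincide. Since $(w^0)^Td=u^Td=9300$, the actual decrease is

$$
\|w^0\|^2-\|w^1\|^2=\gamma(2-\gamma)\frac{9300^2}{557960500}<0.16\,\gamma(2-\gamma). \tag{4.2}
$$

After a permutation of coordinates, $GD^{-1/2}$ is block diagonal with blocks

$$
\begin{pmatrix}200&0&19\\0&200&-14\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}2&100\\0&1\end{pmatrix}.
$$

Splitting off the last column of each block bounds their squared norms by $200^2+558$ and $4+10001$, respectively. Thus $\|GD^{-1/2}\|<202$, and (1.3) would require a decrease greater than

$$
\gamma(2-\gamma)\frac{0.81\cdot10200}{203^2}>0.2\,\gamma(2-\gamma).
$$

This contradicts (4.2).

## 5. Conclusions

For solvable monotone Lipschitz problems, one comparison of a quadratic function at two points proves the contraction property of both AsPDM updates. The vanishing of the residual and finite termination hold as asserted in [1]. The published constant holds under the error estimate used there, and also whenever $\mu=\bar\mu$. It does not hold for every parameter choice allowed by the printed criterion, and (3.4) replaces it in that generality.
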